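# A Sharp Two-Thirds Law for Utilitarian Welfare Maximization in Undirected R&D Network Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering self-interested firms to a social optimum creates losers as well as winners. This paper determines how large the group of losers can be in the network game of R&D partnerships. We consider undirected networks with nonnegative link weights and no isolated firms, and power costs that are at least quadratic. When the firms have a common stand-alone return, more than two thirds of them strictly prefer the utilitarian optimum to the Nash equilibrium, without transfers and at every interaction intensity for which the optimum exists. With unequal returns, the winners account for more than two thirds of the equilibrium profit. We obtain the corresponding bound for any two levels of partial regulation and a bound on the total compensation. For quadratic costs, we also obtain a bound at every instant of the welfare gradient flow. These constants are best possible. Examples show that all but one or two firms can lose under directed links, strategic substitutes, or an arbitrarily small priority for one firm.

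## I. Introduction

Firms that collaborate in research benefit from the efforts of their partners, so selfish decisions lead to too little effort. In the standard linear-quadratic model, equilibrium efforts are Katz–Bonacich centralities [2], and the social optimum is obtained by doubling the interaction intensity [3]. Subsidies and targeted interventions for such games were designed in [3]–[5]. The total welfare lost at equilibrium was bounded in [6], [7].

Total welfare, however, does not say who gains. It has long been known that maximizing joint profit can hurt some firms unless side payments are made [8]. Yan, Ye, Ishii, and Hayakawa [1] recently constructed budget-balanced incentives that compensate such agents, and examined who must be subsidized in an R&D network. Their Theorem 3 treats a fixed graph with sufficiently weak interaction. It states that a firm loses at the optimum if its degree exceeds twice the mean degree of its neighbors, and gains under the opposite strict inequality.

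This raises a question that, to our knowledge, has not been asked. *How many firms can lose? In particular, can the social optimum be voted down by the firms it is meant to serve?*

We show that the losers are always fewer than one third, provided that links are undirected and complementary and that the firms differ only in network position. The same holds for heterogeneous firms if votes are weighted by profit. More generally, let the internalized fraction of the externality rise from $\theta_0$ to $\theta_1$ within $[0,1]$, and put $\sigma=(\theta_0+\theta_1)/2$. The share of non-isolated firms that fail to gain is less than

$$
\mu(\sigma):=\begin{cases}\sigma/(1+\sigma), & 0<\sigma\le 1/2,\\ 1/(5-4\sigma), & 1/2\le\sigma<1,\end{cases}\tag{1}
$$

and no smaller constant is valid. Unlike the criterion in [1], this result needs no weak-interaction hypothesis, and it covers weighted links and superquadratic power costs. It cannot be obtained by counting degrees, since the degree criterion fails in both directions beyond weak interaction (Example 1).

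The closest combinatorial work concerns the friendship paradox [9], [11], which Jackson [10] applied to games with complementarities. Its versions for Katz centrality [12], [13] compare averages. Such comparisons need not hold for a majority of nodes [14], although for degrees in finite trees a counting version is proved in [15]. We borrow the standard device of this literature, symmetrization over edges. We apply it to growth rates of output rather than to degrees, and convert the resulting inequality into a count of firms.

Section II formulates the problem and Section III proves the bounds. Section IV gives applications and counterexamples, and Section V concludes.

*Notations.* We write $\mathcal I=\{1,\dots,n\}$, $\rho(\cdot)$ for the spectral radius, and $\mathbf 1$ for the ones vector. Vector inequalities are entrywise, and $\omega(\mathcal S):=\sum_{i\in\mathcal S}\omega_i$. The adjacency matrix of an undirected graph without isolated nodes is denoted by $A$. Node $i$ has degree $d_i$ and mean neighbor degree $\bar d_i:=[Ad]_i/d_i$.

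## II. Networked Games and Problem Formulation

### A. System Description

Firm $i\in\mathcal I$ chooses an output $x_i\ge0$ and receives

$$
f_i(x)=x_i\big(\alpha_i+[Mx]_i\big)-\frac{x_i^{\gamma+1}}{\gamma+1},\tag{2}
$$

where $\alpha_i$ is its stand-alone return and $M_{ij}$ is the strength of its partnership with firm $j$. The utilitarian welfare is $\mathcal W_{\rm u}:=\sum_i f_i$. The R&D game in [1] has $\gamma=1$, equal $\alpha_i$, and $M=\phi A$.

**Assumption 1.** We have $\alpha>0$. The matrix $M$ is symmetric and nonnegative, with zero diagonal and no zero row.

**Assumption 2.** Either $\gamma>1$, or $\gamma=1$ and $2\rho(M)<1$.

Isolated firms are omitted because regulation does not affect them. For $\gamma=1$, the spectral condition is necessary for an optimum to exist, since otherwise $\mathcal W_{\rm u}$ is unbounded along a Perron vector.

### B. Partial Regulation and Reference Dynamics

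Firm $i$ exerts the marginal externality $[Mx]_i$. If each firm internalizes a fraction $\theta\in[0,1]$ of it, the outputs satisfy

$$
x_i^\gamma=\alpha_i+(1+\theta)[Mx]_i,\qquad i\in\mathcal I.\tag{3}
$$

The next lemma collects standard facts.

**Lemma 1.** Under Assumptions 1 and 2, (3) has a unique positive solution $x^{(\theta)}$, and every entry is strictly increasing in $\theta$. The state $x^*:=x^{(0)}$ is the unique Nash equilibrium, and $\hat x:=x^{(1)}$ is the unique maximizer of $\mathcal W_{\rm u}$.

**Proof.** The function

$$
\Psi_\theta(x)=\sum_i\Big(\alpha_ix_i-\frac{x_i^{\gamma+1}}{\gamma+1}\Big)+\frac{1+\theta}{2}x^{\mathsf T}Mx
$$

tends to $-\infty$ as $\|x\|\to\infty$ in the nonnegative orthant. Its $i$th partial derivative is positive where $x_i=0$. Hence it has a maximizer, and every maximizer is a positive solution of (3).

Let $x$ and $z$ be positive solutions for which $1+\theta$ equals $p$ and $q\ge p$, respectively. Suppose that $R:=\max_jx_j/z_j\ge1$, with the maximum attained at $i$. Then

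$$
Rz_i^\gamma\le x_i^\gamma\le\alpha_i+pR[Mz]_i\le R\big(\alpha_i+q[Mz]_i\big)=Rz_i^\gamma .
$$

The last inequality is strict if $R>1$ or $p<q$, which is impossible. This proves uniqueness and strict monotonicity.

Finally, $\Psi_1=\mathcal W_{\rm u}$. Each $f_i$ is strictly concave in $x_i$ with positive slope at zero, so the Nash equilibria are the positive solutions for $\theta=0$. □

Each $x^{(\theta)}$ can be implemented by linear incentives of the form used in [1]. With $v:=\theta Mx^{(\theta)}$, let

$$
y_i(x)=v_i\big(x_i-x_i^{(\theta)}\big)-\frac1{n-1}\sum_{j\ne i}v_j\big(x_j-x_j^{(\theta)}\big).
$$

These incentives sum to zero, make $x^{(\theta)}$ a Nash equilibrium, and vanish there. Thus $f_i(x^{(\theta)})$ is the payoff of firm $i$ under regulation without redistribution.

For $\gamma=1$ we also consider the welfare gradient flow

$$
\dot z(\tau)=\alpha-z(\tau)+2Mz(\tau),\qquad z(0)=x^*.\tag{4}
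$$

This is the reference signal of [1] for utilitarian welfare, started at the baseline $x^*$ with zero multiplier.

### C. Motivations and Problem Statement

For a move from a baseline $x$ to a target $z$, define

$$
\Delta_i:=f_i(z)-f_i(x),\qquad \mathcal D:=\{i\in\mathcal I:\Delta_i\le0\}.
$$

We call the members of $\mathcal D$ *non-beneficiaries*. They include every firm that would oppose the move or need a subsidy. Since an industry may count votes by head, by output, or by profit, we allow a family of weights.

**Definition 1.** For a baseline $x=x^{(\theta)}$, the *network share* of firm $i$ is

$$
s_i:=1-\frac{\alpha_i}{x_i^\gamma}=\frac{(1+\theta)[Mx]_i}{x_i^\gamma}\in(0,1).
$$

Voting weights $\omega$ are *admissible* if $\omega_i=x_i^{\gamma+1}w(s_i)$ for a nonincreasing function $w:(0,1)\to(0,\infty)$. We extend $w$ by zero on $[1,\infty)$.

The following weights are admissible.

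- *Profit.* The choice $w(s)=\frac{\gamma}{\gamma+1}-\frac{\theta s}{1+\theta}$ gives $\omega_i=f_i(x)$.
- *Head count.* The choice $w(s)=(1-s)^{1+1/\gamma}$ gives $\omega_i=\alpha_i^{1+1/\gamma}$, which is one vote per firm when the $\alpha_i$ are equal.
- *Output.* The choice $w(s)=1-s$ gives $\omega_i=\alpha_ix_i$, which is proportional to output when the $\alpha_i$ are equal.

*Problem.* Find the largest possible share $\omega(\mathcal D)/\omega(\mathcal I)$ over all networks, both between steady states and along (4), and bound the subsidy that restores individual rationality.

## III. Bounding the Opposition to Welfare Maximization

### A. Share of Non-Beneficiaries

For states $0<x<z$, put $u:=Mx$ and

$$
t_i:=\frac{z_i}{x_i}-1,\qquad c_{ij}:=M_{ij}x_ix_j,\tag{5}
$$

$$
\pi_i:=\sum_jc_{ij},\qquad m_i:=\frac1{\pi_i}\sum_jc_{ij}t_j.\tag{6}
$$

Here $t_i$ is the growth rate of firm $i$, and $m_i$ is a weighted mean of the growth rates of its partners. Note that

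$$
\pi_i=x_iu_i,\qquad [Mz]_i=u_i(1+m_i).\tag{7}
$$

We first show that a firm can lose only if it grows sufficiently faster than its partners.

**Lemma 2.** Under Assumptions 1 and 2, let $x=x^{(\theta_0)}$ and $z=x^{(\theta_1)}$, where $0\le\theta_0<\theta_1\le1$. With $\sigma=(\theta_0+\theta_1)/2$,

$$
\Delta_i\ge\pi_i(m_i-\sigma t_i),\qquad i\in\mathcal I.
$$

**Proof.** By (2) and (7),

$$
\Delta_i=\pi_i(t_i+m_i+t_im_i)-\int_{x_i}^{z_i}(r^\gamma-\alpha_i)\,dr .
$$

By (3), the integrand has endpoint values $(1+\theta_0)u_i$ and $(1+\theta_1)u_i(1+m_i)$. It is convex, so the trapezoidal rule overestimates the integral by some $R_i\ge0$. Since $z_i-x_i=x_it_i$,

$$
\Delta_i=\pi_i\Big(m_i-\sigma t_i+\frac{1-\theta_1}{2}\,t_im_i\Big)+R_i.\tag{8}
$$

The claim follows from $\theta_1\le1$. □

The next inequality limits how many nodes can outgrow their neighbors. For $\sigma\in(0,1)$, define

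$$
\kappa:=\min\{1,2\sigma\},\qquad \Gamma:=\frac{\kappa^2}{4(\kappa-\sigma)}.
$$

Then $\Gamma=\sigma$ for $\sigma\le1/2$ and $\Gamma=1/(4-4\sigma)$ otherwise. In both cases $\mu(\sigma)=\Gamma/(1+\Gamma)$.

**Lemma 3.** Let $(c_{ij})$ be any symmetric nonnegative matrix with no zero row, let $t>0$ be any vector, and define $\pi$ and $m$ by (6). For $\sigma\in(0,1)$, put

$$
\mathcal L:=\{i:m_i\le\sigma t_i\},\qquad \mathcal H:=\{j:m_j>\kappa t_j\}.
$$

Let $\ell(r)=\ell_0+\ell_1r$ with $\ell_0>0$ and $\ell_1\ge0$, and let $g:(0,\infty)\to[0,\infty)$ be nonincreasing. Then

$$
\sum_{i\in\mathcal L}\pi_i\,\ell(t_i)\frac{g(t_i)}{t_i}\;\le\;\Gamma\sum_{j\in\mathcal H}\pi_j\,\ell(m_j)\frac{g(t_j)}{t_j}.\tag{9}
$$

**Proof.** The function $h(r):=\ell(r)g(r)/r^2$ is nonnegative and nonincreasing. Write $h_i=h(t_i)$ and $\mathcal J=\mathcal I\setminus\mathcal H$, and consider

$$
Q:=\sum_{i\in\mathcal J}h_i\pi_i(\kappa t_i-m_i)=\sum_{i\in\mathcal J}\sum_{j\in\mathcal I}c_{ij}h_i(\kappa t_i-t_j).
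$$

Every term of the first sum is nonnegative, and $\mathcal L\subseteq\mathcal J$. Hence $Q$ is at least $\kappa-\sigma$ times the left side of (9).

We now bound the double sum from above. Since $\kappa\le1$ and $c$ is symmetric, the terms with $j\in\mathcal J$ contribute at most

$$
\sum_{i,j\in\mathcal J}c_{ij}h_i(t_i-t_j)=\frac12\sum_{i,j\in\mathcal J}c_{ij}(h_i-h_j)(t_i-t_j)\le0.
$$

For the terms with $j\in\mathcal H$, we use

$$
h_i(\kappa t_i-t_j)\le\frac{\kappa^2}{4}\,\ell(t_i)\frac{g(t_j)}{t_j}.\tag{10}
$$

This is trivial if $\kappa t_i\le t_j$. Otherwise $t_j<t_i$, so $g(t_i)\le g(t_j)$, and (10) follows from $t_j(\kappa t_i-t_j)\le\kappa^2t_i^2/4$.

The right side of (10) is nonnegative, so we may extend the sum to all $i\in\mathcal I$. Because $\ell$ is affine and $c$ is symmetric, $\sum_ic_{ij}\ell(t_i)=\pi_j\ell(m_j)$. Therefore

$$
Q\le\frac{\kappa^2}{4}\sum_{j\in\mathcal H}\pi_j\ell(m_j)\frac{g(t_j)}{t_j}.
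$$

Dividing by $\kappa-\sigma$ gives (9). □

**Remark 1.** Take $c=A$, $t=d$, and $\ell=g=1$. Then (9) says that at most a fraction $\mu(\sigma)$ of the nodes of a graph satisfy $\bar d_i\le\sigma d_i$. This is a counting form of the friendship paradox, and the graphs in the Appendix show that it is sharp.

The freedom to choose $\ell$ and $g$ lets us handle interactions of any strength. This gives the main result.

**Theorem 1.** Consider the game (2) under Assumptions 1 and 2. Let $0\le\theta_0<\theta_1\le1$ and $\sigma=(\theta_0+\theta_1)/2$. For the move from $x^{(\theta_0)}$ to $x^{(\theta_1)}$ and any admissible weights,

$$
\omega(\mathcal D)<\mu(\sigma)\,\omega(\mathcal I).
$$

In particular, $\omega(\mathcal D)<\omega(\mathcal I)/3$ for the move from $x^*$ to $\hat x$.

**Proof.** Let $x=x^{(\theta_0)}$ and $z=x^{(\theta_1)}$, and use (5) and (6). By Lemma 2, $\mathcal D\subseteq\mathcal L$, so we may assume $\mathcal L\ne\emptyset$. Put $p=1+\theta_0$, $q=1+\theta_1$, and

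$$
\ell(r):=q-p+qr,\qquad E(r):=(1+r)^\gamma-1 .
$$

Subtracting the two instances of (3) gives $x_i^\gamma E(t_i)=u_i\ell(m_i)$. Thus

$$
x_i^{\gamma+1}=\frac{\pi_i\ell(m_i)}{E(t_i)},\qquad s_i=\frac{pE(t_i)}{\ell(m_i)}.\tag{11}
$$

Define

$$
S(r):=\frac{pE(r)}{\ell(\sigma r)},\qquad g(r):=\frac{r}{E(r)}\,w(S(r)).
$$

Since $E$ is convex with $E(0)=0$, the ratio $E(r)/r$ is nondecreasing. So is $r/\ell(\sigma r)$. Hence $S$ is nondecreasing and $g$ is nonincreasing.

For $i\in\mathcal L$, we have $\ell(m_i)\le\ell(\sigma t_i)<\ell(t_i)$. By (11), $s_i\ge S(t_i)$, and so

$$
\omega_i=\frac{\pi_i\ell(m_i)w(s_i)}{E(t_i)}<\pi_i\ell(t_i)\frac{g(t_i)}{t_i}.
$$

For $j\in\mathcal H$, we have $m_j>\sigma t_j$. By (11), $s_j<S(t_j)$, and so

$$
\omega_j\ge\pi_j\ell(m_j)\frac{g(t_j)}{t_j}.
$$

The sets $\mathcal L$ and $\mathcal H$ are disjoint, so Lemma 3 yields

$$
\omega(\mathcal D)\le\omega(\mathcal L)<\Gamma\,\omega(\mathcal H)\le\Gamma\,\omega(\mathcal I\setminus\mathcal D).\tag{12}
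$$

This is equivalent to the claim. □

**Corollary 1.** Suppose that Assumptions 1 and 2 hold and that the $\alpha_i$ are equal.

(a) At most $\lfloor(n-1)/3\rfloor$ firms fail to gain in the move from $x^*$ to $\hat x$.

(b) If $0\le\theta_0<\theta_1\le1$ and $\theta_0+\theta_1\le3/2$, then a strict majority strictly prefers $x^{(\theta_1)}$ to $x^{(\theta_0)}$.

**Proof.** Apply Theorem 1 with equal weights, noting that $\mu(1/2)=1/3$ and that $\mu(\sigma)\le1/2$ for $\sigma\le3/4$. □

**Remark 2.** By part (b), the optimum defeats every level $\theta\le1/2$ in a majority vote, and the level $3/4$ defeats every lower level. A level that no majority wishes to change therefore internalizes at least three quarters of the externality.

### B. Cost of Individual Rationality

Individual rationality requires a steady-state transfer $y_i\ge-\Delta_i$ to each firm. The total subsidy is therefore at least

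$$
C:=\sum_{i\in\mathcal D}|\Delta_i|.
$$

When the surplus $\sum_i\Delta_i$ is positive, this amount suffices, as it can be raised from the winners in proportion to their gains.

**Theorem 2.** In the setting of Theorem 1,

$$
C<\frac{\sigma}{1-\sigma}\Big[\mathcal W_{\rm u}(x^{(\theta_1)})-\mathcal W_{\rm u}(x^{(\theta_0)})\Big].
$$

In particular, the move from $x^*$ to $\hat x$ needs less subsidy than the surplus it creates.

**Proof.** By symmetry, $\sum_i\pi_im_i=\sum_i\pi_it_i=:T>0$. Summing Lemma 2 gives $\sum_i\Delta_i\ge(1-\sigma)T$. The same lemma gives $\max\{-\Delta_i,0\}<\sigma\pi_it_i$ for each $i$, so $C<\sigma T$. □

### C. Transient Analysis

A firm may expand before its partners do, and so lose temporarily. Nevertheless, the supermajority persists along the whole reference trajectory.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold with $\gamma=1$, and let $z(\tau)$ solve (4). For every $\tau>0$ and any admissible weights, the move from $x^*$ to $z(\tau)$ satisfies

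$$
\frac{\omega(\mathcal D)}{\omega(\mathcal I)}<\frac{1-e^{-\tau}}{3-e^{-\tau}}<\frac13.
$$

**Proof.** Put $x=x^*$, $u=Mx$, $\varepsilon=z-x$, and $\lambda=1-e^{-\tau}$. We first show that, at time $\tau$,

$$
\lambda(u+M\varepsilon)\le\varepsilon<\lambda(u+2M\varepsilon).\tag{13}
$$

Since $\dot\varepsilon=u-\varepsilon+2M\varepsilon$ and $\varepsilon(0)=0$, we have $\dot\varepsilon(\tau)=e^{-\tau}e^{2\tau M}u>0$. Thus $\varepsilon$ is strictly increasing, and the upper bound follows from

$$
\varepsilon(\tau)=\int_0^\tau e^{-(\tau-\tau')}\big(u+2M\varepsilon(\tau')\big)\,d\tau'.
$$

For the lower bound, let $N$ be a Poisson variable with mean $\tau$, and set $r_k(\tau):=\mathbb E\,2^{\min\{N,k\}}$. Then $r_0\equiv1$ and $r_k(0)=1$. For bounded $\varphi$, we have $\frac{d}{d\tau}\mathbb E\varphi(N)=\mathbb E[\varphi(N+1)-\varphi(N)]$, which gives $\dot r_{k+1}=2r_k-r_{k+1}$. Moreover,

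$$
1\le r_k\le r_{k+1}\le\mathbb E\,2^N=e^\tau .
$$

Hence $\sum_{k\ge0}r_kM^k\alpha$ may be differentiated termwise and solves (4), so it equals $z$. The same bounds give $r_{k+1}-1\ge\lambda r_{k+1}\ge\lambda r_k$. Since $x=\sum_{k\ge0}M^k\alpha$,

$$
\varepsilon=\sum_{k\ge0}(r_{k+1}-1)M^{k+1}\alpha\ge\lambda Mz .
$$

This proves (13).

Now use (5)–(7) and put $\ell(r):=\lambda(1+r)$. Since $\varepsilon_i=x_it_i$, $[M\varepsilon]_i=u_im_i$, and $s_i=u_i/x_i$, (13) becomes

$$
\ell(m_i)\le t_i/s_i<\ell(2m_i).\tag{14}
$$

Expanding (2) around the Nash equilibrium gives the exact identity

$$
\Delta_i=z_i[M\varepsilon]_i-\tfrac12\varepsilon_i^2.\tag{15}
$$

By the upper bound in (13),

$$
\Delta_i>\pi_i\Big[(1+t_i)m_i-\frac\lambda2t_i(1+2m_i)\Big]\ge\pi_i\Big(m_i-\frac\lambda2t_i\Big).
$$

Thus $\mathcal D\subseteq\mathcal L$ for $\sigma=\lambda/2$, in which case $\kappa=\lambda$ and $\Gamma=\lambda/2$.

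Let $S(r):=r/\ell(\lambda r)$, which is increasing, and let $g:=w\circ S$. Note that $\omega_i=\pi_iw(s_i)/s_i$.

- For $i\in\mathcal L$, (14) gives $t_i/s_i<\ell(\lambda t_i)\le\ell(t_i)$. Hence $s_i>S(t_i)$ and $\omega_i<\pi_i\ell(t_i)g(t_i)/t_i$.
- For $j\in\mathcal H$, (14) gives $t_j/s_j\ge\ell(m_j)>\ell(\lambda t_j)$. Hence $s_j<S(t_j)$ and $\omega_j\ge\pi_j\ell(m_j)g(t_j)/t_j$.

If $\mathcal L$ is empty, there is nothing to prove. Otherwise Lemma 3 gives (12), and $\Gamma/(1+\Gamma)=\lambda/(2+\lambda)$ is the stated constant. □

### D. Sharpness

**Theorem 4.** Restrict attention to connected unweighted graphs, with $M=\phi A$, $\alpha=\mathbf 1$, and one vote per firm.

(a) For each $\gamma\ge1$ and $0\le\theta_0<\theta_1\le1$, neither the constant $\mu(\sigma)$ in Theorem 1 nor the constant $\sigma/(1-\sigma)$ in Theorem 2 can be lowered.

(b) For each $\tau>0$, the constant $(1-e^{-\tau})/(3-e^{-\tau})$ in Theorem 3 cannot be lowered.

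(c) For each $\gamma\ge1$ and $n\ge2$, there is a game in which exactly $\lfloor(n-1)/3\rfloor$ firms strictly lose in the move from $x^*$ to $\hat x$.

**Proof.** The constructions are given in the Appendix. □

## IV. Applications to R&D Networks and Oligopoly Markets

### 1) R&D Partnerships

Let $\gamma=1$, $\alpha=\mathbf 1$, and $M=\phi A$ with $0<2\phi\rho(A)<1$. Write $B(\phi):=(I-\phi A)^{-1}\mathbf 1$ for the Katz–Bonacich centralities. By (2) and (3), $f_i(x^*)=B_i(\phi)^2/2$ and $f_i(\hat x)=B_i(2\phi)/2$. Corollary 1 therefore states that

$$
B_i(2\phi)>B_i(\phi)^2\quad\text{for more than two thirds of the nodes.}
$$

For instance, at most 28 firms of the 86-firm network studied in [1] can lose at the utilitarian optimum, for every such $\phi$.

**Example 1.** Beyond weak interaction, degrees do not identify the losers. In the star with nine leaves and $\phi=0.1$, the hub has $d_i>2\bar d_i$. Yet it gains, since $B_i(\phi)^2=(1.9/0.91)^2<4.36$ and $B_i(2\phi)=4.375$.

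Conversely, take a tree whose root has $k$ children, each with $k$ leaves, and let $\phi=1/k$. The root has $d_i<\bar d_i$. For $p\in\{1,2\}$ and $k>8$,

$$
B_{\rm root}(p\phi)=1+p\,\frac{1+p+p/k}{1-2p^2/k}.
$$

As $k\to\infty$, its Nash payoff tends to $9/2$ and its payoff at the optimum tends to $7/2$. The root thus loses for large $k$, although $\phi\rho(A)=\sqrt{2/k}$ tends to zero.

**Example 2.** Symmetry cannot be dropped. Let $M_{1j}=\phi$ for $j\ge2$, with all other entries zero and $\phi>0$ small. Each firm $j\ge2$ has payoff $x_j-x_j^2/2$, which is uniquely maximized at $x_j^*=1$. The optimum requires $\hat x_j=1+\phi\hat x_1>1$, so $n-1$ firms lose.

*Discussion on priority weights.* The regulator in [1] may instead maximize $\mathcal W_{\rm w}=\sum_i\xi_if_i$ with $\xi>0$. For weak interaction, a one-third bound survives if votes are proportional to the cubes of the priorities. The head-count bound does not survive.

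**Proposition 1.** Let $\gamma=1$, $\alpha=\mathbf 1$, and $M=\phi A$, and consider the move from $x^*$ to the maximizer $z$ of $\mathcal W_{\rm w}$.

(a) For fixed $A$ and $\xi$, and all sufficiently small $\phi>0$, we have $\sum_{i\in\mathcal D}\xi_i^3\le\frac13\sum_{i\in\mathcal I}\xi_i^3$.

(b) Let $\eta>1$. Consider a star with $b>\eta^3/2$ leaves, in which the hub has priority $\eta$ and each leaf has priority 1. For some $\phi>0$, both welfare functions are strictly concave, $\mathcal W_{\rm u}(z)>\mathcal W_{\rm u}(x^*)$, and every leaf strictly loses.

**Proof.** (a) For small $\phi$, $\mathcal W_{\rm w}$ is strictly concave. Its first-order conditions give $z-x^*=\phi v+O(\phi^2)$, where $v_i:=[A\xi]_i/\xi_i$. The identity (15) holds for any target, so

$$
\Delta_i=\phi^2\big([Av]_i-\tfrac12v_i^2\big)+O(\phi^3).\tag{16}
$$

Apply Lemma 3 with $c_{ij}=A_{ij}\xi_i\xi_j$, $t_i=v_i/\xi_i$, $\sigma=1/2$, and $\ell=g=1$. Then $\pi_i/t_i=\xi_i^3$ and $m_i=[Av]_i/(\xi_iv_i)$, so $\mathcal L=\{i:[Av]_i\le v_i^2/2\}$. By (16), $\mathcal D\subseteq\mathcal L$ for small $\phi$, and the claim follows.

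(b) The function $\mathcal W_{\rm w}$ is strictly concave exactly when $\chi:=(1+\eta)^2b\phi^2/\eta<1$. This condition implies $2\phi\rho(A)=2\phi\sqrt b<1$. By the first-order conditions, each leaf produces $r=(1+(1+\eta)\phi)/(1-\chi)$ and earns

$$
\frac{\eta}{\eta+1}\,r-\frac{\eta-1}{2(\eta+1)}\,r^2 .
$$

Hence $\Delta_{\rm leaf}\to-\infty$ as $\chi\uparrow1$. For small $\phi$, (16) gives $\Delta_{\rm leaf}=\phi^2(b/\eta-\eta^2/2)+O(\phi^3)>0$.

Let $\phi_1$ be the largest zero of $\Delta_{\rm leaf}$ with $0<\chi<1$. Since $\nabla\mathcal W_{\rm w}(x^*)\ne0$, we have $\mathcal W_{\rm w}(z)>\mathcal W_{\rm w}(x^*)$. At $\phi_1$ the hub therefore gains strictly, and the utilitarian surplus is positive. By continuity, every slightly larger $\phi$ has the required properties. □

Part (b) complements the agent priority paradox observed in [1], where large disparities in priority exhaust the surplus. Here an arbitrarily small disparity makes all firms but one lose while the surplus stays positive.

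### 2) Bertrand Competition

Let firm $i$ set a markup $P_i\ge0$ over its constant marginal cost and face the linear demand $a_i-b_iP_i+\sum_jD_{ij}P_j$, with $a_i,b_i>0$. Suppose that $D$ is symmetric and nonnegative, with zero diagonal and no zero row, and that $\operatorname{diag}[b]-D$ is positive definite. The substitution

$$
x_i=\sqrt{2b_i}\,P_i,\qquad \alpha_i=\frac{a_i}{\sqrt{2b_i}},\qquad M_{ij}=\frac{D_{ij}}{2\sqrt{b_ib_j}}
$$

turns profits into (2) with $\gamma=1$, and Assumptions 1 and 2 hold.

By Theorem 1, the firms that fail to gain from joint profit maximization earn less than one third of the industry's equilibrium profit. By Theorem 2, the side payments needed to compensate them total less than the increase in industry profit. Within this model, both bounds are independent of the number of firms and of the differences among them.

### 3) Cournot Competition

No such bound holds for strategic substitutes. Let $n\ge3$, and let $A$ describe the complete graph with the edge $\{1,2\}$ removed. Take $\gamma=1$, $\alpha=\mathbf 1$, and $M=-A/4$. The welfare is strictly concave, because

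$$
x^{\mathsf T}(2I+A)x=(\mathbf 1^{\mathsf T}x)^2+(x_1-x_2)^2+\sum_{i\ge3}x_i^2 .
$$

Its gradient vanishes at $\hat x=[1,1,0,\dots,0]^{\mathsf T}$. At the Nash equilibrium, firms 1 and 2 produce $6/(n+4)$, and every other firm produces $4/(n+4)$ at a positive profit. Hence $n-2$ firms lose.

## V. Conclusion

For undirected R&D network games with power costs that are at least quadratic, we found the largest possible share of firms that fail to benefit from welfare-improving regulation. For the utilitarian optimum, this share is below one third by profit, and by head count when stand-alone returns are equal. The required compensation is smaller than the surplus. For quadratic costs, the bound on the share holds throughout the welfare gradient flow. The counterexamples show that symmetric links, complementarity, and equal priorities are each needed for the head-count bound.

## References

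[1] Y. Yan, M. Ye, H. Ishii, and T. Hayakawa, "Incentive mechanisms for welfare maximization under individual rationality in noncooperative dynamical systems," arXiv:2610.30718, 2026.

[2] C. Ballester, A. Calvó-Armengol, and Y. Zenou, "Who's who in networks. Wanted: The key player," *Econometrica*, vol. 74, pp. 1403–1417, 2006.

[3] R. W. Helsley and Y. Zenou, "Social networks and interactions in cities," *J. Econ. Theory*, vol. 150, pp. 426–466, 2014.

[4] M. D. König, X. Liu, and Y. Zenou, "R&D networks: Theory, empirics, and policy implications," *Rev. Econ. Stat.*, vol. 101, pp. 476–491, 2019.

[5] A. Galeotti, B. Golub, and S. Goyal, "Targeting interventions in networks," *Econometrica*, vol. 88, pp. 2445–2471, 2020.

[6] B. Golub, "Spectral methods in microeconomics," arXiv:2502.12309, 2025.

[7] K. Rokade, A. Jain, F. Parise, V. Krishnamurthy, and E. Tardos, "Asymmetric network games: α-potential function and learning," arXiv:2508.06619, 2025.

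[8] R. Schmalensee, "Competitive advantage and collusive optima," *Int. J. Ind. Organ.*, vol. 5, pp. 351–367, 1987.

[9] S. L. Feld, "Why your friends have more friends than you do," *Amer. J. Sociol.*, vol. 96, pp. 1464–1477, 1991.

[10] M. O. Jackson, "The friendship paradox and systematic biases in perceptions and social norms," *J. Polit. Econ.*, vol. 127, pp. 777–818, 2019.

[11] G. T. Cantwell, A. Kirkley, and M. E. J. Newman, "The friendship paradox in real and model networks," arXiv:2012.03991, 2020.

[12] D. J. Higham, "Centrality-friendship paradoxes: When our friends are more important than us," arXiv:1807.01496, 2018.

[13] R. S. Hazra and E. Verbitskiy, "The generalized friendship paradox for spectral centralities," arXiv:2507.13059, 2025.

[14] S. H. Lee, "Friendship-paradox paradox: Do most people's friends really have more friends than they do?" arXiv:2511.13957, 2025.

[15] R. S. Hazra, F. den Hollander, N. Litvak, and A. Parvaneh, "The friendship paradox for trees," arXiv:2505.21774, 2025.

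## Appendix: Proof of Theorem 4

We first extend the weak-interaction expansion of [1, Theorem 3]. Fix a graph and let $\phi\downarrow0$. The implicit function theorem and Lemma 1 give $x_i^{(\theta)}=1+(1+\theta)\phi d_i/\gamma+O(\phi^2)$. With $K:=(\theta_1-\theta_0)/\gamma$, it follows that

$$
\pi_i=\phi d_i+O(\phi^2),\qquad t_i=K\phi d_i+O(\phi^2),\qquad m_i=K\phi\bar d_i+O(\phi^2).
$$

The trapezoidal error in (8) is $O(\phi^3)$, so

$$
\Delta_i=K\phi^2d_i(\bar d_i-\sigma d_i)+O(\phi^3).\tag{17}
$$

For the flow (4) at a fixed time, $\varepsilon=\lambda\phi d+O(\phi^2)$. Then (15) gives (17) with $K=\lambda$ and $\sigma=\lambda/2$.

In both settings, every node with $\bar d_i<\sigma d_i$ strictly loses for small $\phi$. To show that the share bounds are sharp, it suffices to construct connected graphs in which the fraction of such nodes approaches $\Gamma/(1+\Gamma)$.

*Case $\sigma\le1/2$.* Take the complete bipartite graph $K_{a,b}$ with $a/b<\sigma=\Gamma$. Each of the $a$ nodes in the smaller part has $\bar d_i/d_i=a/b<\sigma$. Letting $a/b\uparrow\Gamma$ gives the required fraction. This also proves (b).

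*Case $\sigma>1/2$.* Choose positive integers $a,b$ with $1/2\le a/b<\Gamma=1/(4-4\sigma)$. Take $2a-b+1$ copies of $K_{a,b}$, and call the nodes in the parts of size $a$ core nodes. Join each core node to its counterparts in all other copies. The graph is connected, core nodes have degree $2a$, and the other nodes have degree $a$. For a core node,

$$
\frac{\bar d_i}{d_i}=\frac{ba+2a(2a-b)}{4a^2}=1-\frac{b}{4a}<\sigma .
$$

The core is a fraction $a/(a+b)$ of the graph, and we again let $a/b\uparrow\Gamma$.

For the constant in Theorem 2, take a star with $b>1/\sigma$ leaves. By (17), as $\phi\downarrow0$, the ratio of $C$ to the surplus tends to

$$
\frac{\sigma b-1}{(1-\sigma)(b+1)}.
$$

This tends to $\sigma/(1-\sigma)$ as $b\to\infty$, which completes (a).

For (c), the cases $n\le3$ follow from Corollary 1. For $n\ge4$, take $K_{a,n-a}$ with $a=\lfloor(n-1)/3\rfloor$. Since $a/(n-a)<1/2$, the $a$ nodes of the smaller part strictly lose for small $\phi$. By Corollary 1, no other node does. □
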